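Claude

*Autonomous unpublished manuscript*

Research Article

# Shrinking Projection Methods with Unobserved Errors for Maximal Monotone Operators, Weak Relatively Nonexpansive Mappings and Equilibrium Problems

One arbitrarily small unobserved error can destroy the shrinking projection method. We give two modifications that tolerate such errors. They solve a consistent system of finitely many maximal monotone inclusions, an equilibrium problem, and countably many fixed point problems for weak relatively nonexpansive mappings. The space is reflexive and strictly convex, with the Kadec–Klee property and a Fréchet differentiable norm. The first scheme converges strongly to a solution when the relative errors in arguments and values are summable against chosen weights of infinite sum; this contains a theorem of Nammanee, Suantai and Cholamjiak. The second converges strongly to the nearest solution when only values are perturbed and the errors are of smaller order than a chosen null sequence. If the space is also uniformly smooth, errors from a Banach sequence lattice can be tolerated by some method exactly when the lattice does not contain every null sequence. In infinite-dimensional Hilbert spaces, no method always finds the nearest solution when the arguments carry unobserved errors subject only to an eventual bound.

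## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$ with dual $E^*$. We consider three problems. The first asks for a point of $A^{-1}(0^*)$, where $A:E\to2^{E^*}$ is maximal monotone. The second asks for a point of the fixed point set $F(T)$ of a mapping $T:C\to C$. The third, the *equilibrium problem* for $F:C\times C\to\mathbb R$, asks for a point of
$$\mathrm{EP}(F)=\{x\in C: F(x,y)\ge0\ \text{for all } y\in C\}.$$
Every bifunction in this paper satisfies the usual conditions:

(A1) $F$ vanishes on the diagonal;

(A2) $F(x,y)+F(y,x)\le0$ for $x,y\in C$;

(A3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$ for $x,y,z\in C$;

(A4) each function $F(x,\cdot)$ is convex and lower semicontinuous.

Given maximal monotone operators $A_1,\dots,A_N$, a bifunction $F$, and weak relatively nonexpansive mappings $T_i:C\to C$ $(i\ge1)$, we seek a point of
$$\mathcal F=\Big[\bigcap_{l=1}^N A_l^{-1}(0^*)\Big]\cap\Big[\bigcap_{i=1}^\infty F(T_i)\Big]\cap \mathrm{EP}(F).\tag{1.1}$$
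The remaining notation is recalled in Section 2.

For one operator with a zero in a Hilbert space, Rockafellar [1] proved weak convergence of the iteration
$$x_{n+1}=J_{\lambda_nA}x_n+e_n\tag{1.2}$$
when $\liminf\lambda_n>0$ and $\sum\|e_n\|<\infty$. One can run (1.2) without knowing $e_n$. The same holds for other Fejér-type and Halpern-type iterations [2, 3]. Their convergence proofs use demiclosedness, which a weak relatively nonexpansive mapping may lack.

The shrinking projection method of Takahashi, Takeuchi and Kubota [4] does not need demiclosedness. In 2012, Nammanee, Suantai and Cholamjiak [5] applied it to (1.1) in the following form: $x_1\in C_1=C$ and
$$\begin{gathered}
u_n=T_{r_n}J_{\lambda_n^NA_N}\cdots J_{\lambda_n^1A_1}(x_n+e_n),\\
C_{n+1}=\Big\{z\in C_n:\sup_{i\ge1}\phi(z,T_iu_n)\le\phi(z,x_n+e_n)\Big\},\qquad x_{n+1}=\Pi_{C_{n+1}}x_1 .
\end{gathered}\tag{1.3}$$
They showed that $x_n\to\Pi_{\mathcal F}x_1$ if $E$ is uniformly convex and uniformly smooth, $\mathcal F\neq\emptyset$, $e_n\to0$, and the parameters stay away from zero.

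Unlike the error in (1.2), the error in (1.3) must be *observed*. The set $C_{n+1}$ is built from the true argument $x_n+e_n$ and from exact values of the operators. To see why this matters, take $E=C=\mathbb R$, $A_l=0$, $F=0$, $T_ix=-x$, $e_n=0$ and $x_1=1$. Suppose that the first value is computed as $-1-\varepsilon$ and that all later values are exact. Then $C_2=(-\infty,-\varepsilon/2]$ and $C_3=\emptyset$, however small $\varepsilon>0$ is.

The closest related results also build their constraints from exact information. Kimura and Takahashi [6] weakened the assumptions on the space. Bauschke, Chen and Wang [7] treated fixed-point closed quasi-nonexpansive mappings, and Uba [8, 9] recently treated countable systems. These papers use exact values. Reich and Sabach [10] allowed errors that enter the half-spaces as in (1.3). Solodov and Svaiter [11] allowed inexact resolvents, but required an exact point of the graph. Kimura [12] and Ibaraki and Saejung [13] allowed nonsummable errors in the projection step.

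In this paper the evaluations carry errors that the method never sees. Theorem 3.1 replaces the constraints of (1.3) by weighted penalties. It gives strong convergence to an exact solution under a weighted summability condition, which permits arbitrarily wrong evaluations at infinitely many steps. It also bounds the deviation of the limit from $\Pi_{\mathcal F}x_1$, and it contains [5, Theorem 3.1]. Theorem 3.2 recovers $\Pi_{\mathcal F}x_1$ itself when only values are perturbed and the errors are of smaller order than a chosen null sequence. Section 4 determines which errors can be tolerated by any method, for two large families of error classes. To our knowledge, no earlier convergence theorem for weak relatively nonexpansive mappings allows unobserved errors of unknown size.

Several ingredients are borrowed. Penalizing the positive part of a constraint is the classical device of exact penalties and soft margins [14, 15]. The use of Mosco convergence for shrinking projections comes from [6]. The negative results are in the spirit of Bakushinskii's theorem [16] that ill-posed problems cannot be regularized without information on the noise level.

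## 2. Preliminaries and Lemmas

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The space $E$ has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. Throughout, we make the assumption used in [6]:

(E) $E$ is reflexive and strictly convex, has the Kadec–Klee property, and has a Fréchet differentiable norm.

Every uniformly convex and uniformly smooth space satisfies (E). Under (E), the duality mapping $J:E\to E^*$, determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, is a homogeneous, norm-to-norm continuous bijection. Šmulian's criterion [17, Chapter I] gives
$$\|x_n^*\|\to\|x\|,\quad\langle x,x_n^*\rangle\to\|x\|^2\quad\Longrightarrow\quad x_n^*\to Jx.\tag{2.1}$$

Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. This function is continuous and is strictly convex in $x$. It satisfies $\phi(x,y)\ge(\|x\|-\|y\|)^2$ and vanishes only for $x=y$. Each difference $\phi(\cdot,v)-\phi(\cdot,w)$ is affine. For a nonempty closed convex set $D$, the *generalized projection* $\Pi_Dx$ is the minimizer of $\phi(\cdot,x)$ on $D$. In a Hilbert space it is the metric projection $P_Dx$.

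A mapping $T:C\to C$ with $F(T)\ne\emptyset$ is *weak relatively nonexpansive* if $\phi(p,Tx)\le\phi(p,x)$ for $p\in F(T)$ and $x\in C$, and if $z_n\to z$ and $z_n-Tz_n\to0$ imply $z\in F(T)$.

**Lemma 2.1** (see [18]). *If $D$ is nonempty, closed and convex, then $\phi(z,\Pi_Dx)+\phi(\Pi_Dx,x)\le\phi(z,x)$ for $z\in D$ and $x\in E$.*

**Lemma 2.2** (see [19]). *If $T:C\to C$ satisfies $\phi(p,Tx)\le\phi(p,x)$ for $p\in F(T)$ and $x\in C$, then $F(T)$ is closed and convex.*

**Lemma 2.3** (see [20, 21]). *A monotone operator $A$ is maximal if and only if $J+\lambda A$ is onto $E^*$ for every $\lambda>0$. In that case its graph is norm closed, $A^{-1}(0^*)$ is closed and convex, and the resolvent $J_{\lambda A}=(J+\lambda A)^{-1}J$ is single-valued and satisfies*
$$\phi(p,J_{\lambda A}x)+\phi(J_{\lambda A}x,x)\le\phi(p,x),\qquad p\in A^{-1}(0^*),\ x\in E.\tag{2.2}$$

**Lemma 2.4** (see [22, 23]). *For $r>0$ and $x\in E$ there is $z\in C$ such that*
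$$F(z,y)+\tfrac1r\langle y-z,Jz-Jx\rangle\ge0\quad\text{for all }y\in C.\tag{2.3}$$

Following [24], put $A_Fz=\{z^*:F(z,y)\ge\langle y-z,z^*\rangle\text{ for all }y\in C\}$ for $z\in C$, and $A_Fz=\emptyset$ otherwise. This operator is monotone by (A2), and its zero set is $\mathrm{EP}(F)$. Since (2.3) means $Jx\in Jz+rA_Fz$, it is maximal by Lemmas 2.3 and 2.4. Hence (2.3) has the unique solution $T_rx:=J_{rA_F}x$. It also follows that $\mathcal F$ is closed and convex.

**Lemma 2.5.** *Let $z_n\to q$ and let $\{b_n\}\subset E$.*

(1) *If $\phi(b_n,z_n)\to0$, then $b_n\to q$.*

(2) *If $\phi(q,b_n)\to0$, then $b_n\to q$.*

(3) *If $A$ is maximal monotone, $\liminf\lambda_n>0$ and $J_{\lambda_nA}z_n\to q$, then $0^*\in Aq$.*

*Proof.* In (1) and (2) we have $\|b_n\|\to\|q\|$.

In (1), the convergence $Jz_n\to Jq$ gives $\phi(b_n,q)\to0$. By weak lower semicontinuity, every weak cluster point $b$ of $\{b_n\}$ satisfies $\phi(b,q)=0$. So $b_n\rightharpoonup q$, and the Kadec–Klee property applies.

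In (2), we have $\langle q,Jb_n\rangle\to\|q\|^2$, so $Jb_n\to Jq$ by (2.1). Hence $\phi(b_n,q)+\phi(q,b_n)=2\langle b_n-q,Jb_n-Jq\rangle\to0$, and (1) applies.

In (3), the vectors $(Jz_n-JJ_{\lambda_nA}z_n)/\lambda_n\in AJ_{\lambda_nA}z_n$ tend to $0^*$, and the graph of $A$ is closed. □

The next lemma is a form of the standard principle that Mosco convergence implies convergence of minimizers.

**Lemma 2.6.** *Let $g_n,g:C\to[0,\infty]$, where $g$ is convex, lower semicontinuous and finite somewhere. Assume that*

(i) *$\limsup_n g_n(z)\le g(z)$ for every $z\in C$;*

(ii) *$g(z)\le\liminf_j g_{n_j}(z_j)$ whenever $n_j\to\infty$ and $z_j\rightharpoonup z$ in $C$.*

*Let $\gamma_n\to0$, and let $\{x_n\}\subset C$ satisfy, for all large $n$,*
$$\phi(x_{n+1},x_1)+g_n(x_{n+1})\le\inf_{z\in C}\{\phi(z,x_1)+g_n(z)\}+\gamma_n .$$
*Then $\{x_n\}$ converges strongly to the unique minimizer $q$ of $\phi(\cdot,x_1)+g$ on $C$.*

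*Proof.* The function $f=\phi(\cdot,x_1)$ is continuous, coercive and strictly convex, so $q$ exists and is unique. By (i),
$$\limsup_n\,[f(x_{n+1})+g_n(x_{n+1})]\le f(q)+g(q)<\infty.\tag{2.4}$$
Thus $\{x_n\}$ is bounded. If $x_{n_j+1}\rightharpoonup z$, then (ii) and (2.4) give $f(z)+g(z)\le f(q)+g(q)$, so $z=q$. Therefore $x_n\rightharpoonup q$.

Now (ii) gives $\liminf g_n(x_{n+1})\ge g(q)$, and (2.4) gives $\limsup f(x_n)\le f(q)$. Together with weak convergence, this implies $\|x_n\|\to\|q\|$. Hence $x_n\to q$. □

We measure errors by the relative quantity
$$d(x,y)=\frac{\|Jx-Jy\|}{1+\|x\|+\|y\|}\in[0,1).$$
In a Hilbert space, $d(x,y)\le\min\{1,\|x-y\|\}$.

*Definition 2.7.* For a mapping $S$ and $\delta\ge0$, we write $v\approx_\delta S(w)$ if some $\hat w$ in the domain of $S$ satisfies $d(w,\hat w)\le\delta$ and $d(v,S\hat w)\le\delta$.

Both the argument and the value may thus be wrong. The relation means $v=Sw$ when $\delta=0$, and it places no restriction on $v$ when $\delta=1$.

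**Lemma 2.8.** (1) *If $d(x,y)\le1/2$, then $\|y\|\le1+3\|x\|$ and, for all $z\in E$,*
$$|\phi(z,x)-\phi(z,y)|\le16(1+2\|z\|)(1+\|x\|)^2d(x,y).\tag{2.5}$$
(2) *Suppose that $\phi(p,Sx)\le\phi(p,x)$ on the domain of $S$. If $v\approx_\delta S(w)$ and $R\ge1+\max\{\|v\|,\|w\|\}$, then*
$$\phi(p,v)-\phi(p,w)\le32(1+2\|p\|)R^2\delta .$$

*Proof.* For all $x,y$ we have $\big|\|x\|-\|y\|\big|\le\|Jx-Jy\|$. Therefore
$$\begin{aligned}|\phi(z,x)-\phi(z,y)|&\le(2\|z\|+\|x\|+\|y\|)\|Jx-Jy\|\\&\le(1+2\|z\|)(1+\|x\|+\|y\|)^2d(x,y).\end{aligned}\tag{2.6}$$
If $d(x,y)\le1/2$, then $\|y\|-\|x\|\le(1+\|x\|+\|y\|)/2$. So $\|y\|\le1+3\|x\|$ and $1+\|x\|+\|y\|\le4(1+\|x\|)$, which proves (1).

For (2) with $\delta\le1/2$, apply (2.5) to the pairs $(v,S\hat w)$ and $(w,\hat w)$, and use $\phi(p,S\hat w)\le\phi(p,\hat w)$. For $\delta>1/2$, inequality (2.6) bounds the left side by $4(1+2\|p\|)R^2$, which suffices. □

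## 3. Strong Convergence Theorems

In the main theorem we use the convention $\infty\cdot0=0$. The numbers $\delta_n$ describe the errors and are not used by the scheme.

**Theorem 3.1.** *Let $E$ satisfy* (E), *and let $C\subset E$ be nonempty, closed and convex. Let $A_1,\dots,A_N$ be maximal monotone, let $F$ satisfy* (A1)–(A4), *and let $T_i:C\to C$ $(i\ge1)$ be weak relatively nonexpansive, with $\mathcal F\ne\emptyset$. Let $e_n\to0$ in $E$ and $0\le\gamma_n\to0$, and let $\lambda_n^l,r_n>0$ satisfy $\liminf_n\lambda_n^l>0$ for each $l$ and $\liminf_n r_n>0$. Choose weights $a_n\in[0,\infty]$ and nonempty sets $I_n\subset\mathbb N$ such that*
$$\sum_{n\ge m,\ i\in I_n}a_n=\infty\qquad\text{for all }i,m\ge1.\tag{3.1}$$
*Starting from $x_1\in C$, compute*
$$\begin{gathered}
y_n^0=x_n+e_n,\qquad y_n^l\approx_{\delta_n}J_{\lambda_n^lA_l}(y_n^{l-1})\quad(1\le l\le N),\\
y_n^{N+1}\approx_{\delta_n}T_{r_n}(y_n^N),\qquad v_n^i\approx_{\delta_n}T_i(y_n^{N+1})\quad(i\in I_n),\\
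R_{n,i}=1+\max\{\|y_n^0\|,\dots,\|y_n^{N+1}\|,\|v_n^i\|\},\\
h_n(z)=\sup_{i\in I_n}R_{n,i}^{-2}\max\{0,\ \phi(z,v_n^i)-\phi(z,y_n^0)\},
\end{gathered}\tag{3.2}$$
*and let $x_{n+1}\in C$ minimize, to within $\gamma_n$, the function*
$$z\mapsto\phi(z,x_1)+\sum_{k=1}^na_kh_k(z)\qquad(z\in C).\tag{3.3}$$
*If $\sum_na_n\delta_n<\infty$, then $\{x_n\}$ converges strongly to a point $q\in\mathcal F$. Moreover, with $p=\Pi_{\mathcal F}x_1$,*
$$\phi(q,p)\le32(N+2)(1+2\|p\|)\sum_{n=1}^\infty a_n\delta_n .\tag{3.4}$$
*In particular, $q=\Pi_{\mathcal F}x_1$ if every $\delta_n$ is zero.*

*Proof.* Put $A_{N+1}=A_F$, $\lambda_n^{N+1}=r_n$ and $L=32(N+2)(1+2\|p\|)$. Let $g_n=\sum_{k\le n}a_kh_k$ and $g=\sup_ng_n$. The proof has five steps.

*Step 1. The scheme is well defined, and $g(p)\le L\sum a_n\delta_n$.*

Fix $i\in I_n$. Apply Lemma 2.8(2), with $R=R_{n,i}$, to each of the $N+2$ evaluations that lead from $y_n^0$ to $v_n^i$. Adding the inequalities gives $h_n(p)\le L\delta_n$, and the bound on $g(p)$ follows.

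Each $h_k$ is nonnegative, convex and lower semicontinuous. So is $a_kh_k$; for $a_k=\infty$ it is the indicator function of the closed convex set $\{h_k=0\}$. Hence $g_n$ and $g$ have the same properties. The function (3.3) is coercive and finite at $p$, so it attains its minimum.

*Step 2. $\{x_n\}$ converges strongly to a point $q\in C$ with*
$$\phi(q,x_1)+g(q)\le\phi(p,x_1)+g(p)<\infty.\tag{3.5}$$

Condition (i) of Lemma 2.6 holds because $g_n\le g$. If $n_j\to\infty$ and $z_j\rightharpoonup z$, then for each $m$,
$$\liminf_jg_{n_j}(z_j)\ge\liminf_jg_m(z_j)\ge g_m(z).$$
Letting $m\to\infty$ gives (ii). Lemma 2.6 now proves the claim.

*Step 3. For each $i$ there is an infinite set $M\subset\{n:i\in I_n\}$ along which $\delta_n\to0$ and $v_n^i\to q$.*

By (3.5), $\sum a_n(h_n(q)+\delta_n)<\infty$. In view of (3.1), there is an infinite set $M\subset\{n:i\in I_n\}$ along which $h_n(q)+\delta_n\to0$ and $\delta_n\le1/2$. In this step and the next, all limits are taken along $M$.

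Put $y_n^{N+2}=v_n^i$. Definition 2.7 provides points $\hat y_n^0,\dots,\hat y_n^{N+1}$, the last one in $C$, whose exact images
$$b_n^l=J_{\lambda_n^lA_l}\hat y_n^{l-1}\quad(1\le l\le N+1),\qquad b_n^{N+2}=T_i\hat y_n^{N+1}$$
satisfy $d(y_n^{l-1},\hat y_n^{l-1})\le\delta_n$ and $d(b_n^l,y_n^l)\le\delta_n$ for $1\le l\le N+2$. Consider the list
$$y_n^0,\ \hat y_n^0,\ b_n^1,\ y_n^1,\ \hat y_n^1,\ b_n^2,\ \dots,\ \hat y_n^{N+1},\ b_n^{N+2},\ y_n^{N+2}.\tag{3.6}$$
Two consecutive entries form either an *error pair*, for which $d\le\delta_n$, or an *exact pair* $(\hat y_n^{l-1},b_n^l)$, across which $\phi(p,\cdot)$ does not increase.

The first entry tends to $q$. Boundedness passes across error pairs by Lemma 2.8(1), and across exact pairs because $\phi(p,y)\ge(\|p\|-\|y\|)^2$. So all entries are bounded along $M$, and so is $R_{n,i}$. Consequently
$$\phi(q,v_n^i)\le\phi(q,y_n^0)+R_{n,i}^2h_n(q)\to0,$$
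and $v_n^i\to q$ by Lemma 2.5(2).

*Step 4. $q\in\mathcal F$.*

Fix $i$ and take $M$ from Step 3. By (2.5), the value of $\phi(p,\cdot)$ increases by at most $o(1)$ from each entry of (3.6) to the next. At the first and last entries it tends to $\phi(p,q)$. Hence it tends to $\phi(p,q)$ at every entry, and (2.2) gives
$$\phi(b_n^l,\hat y_n^{l-1})\le\phi(p,\hat y_n^{l-1})-\phi(p,b_n^l)\to0\qquad(1\le l\le N+1).\tag{3.7}$$

Convergence to $q$ passes across an error pair in either direction, by (2.5) with $z=q$ and Lemma 2.5(2). It passes forward across the first $N+1$ exact pairs by (3.7) and Lemma 2.5(1). Starting from both ends of (3.6), we conclude that every entry tends to $q$.

Lemma 2.5(3) now gives $0^*\in A_lq$ for $1\le l\le N+1$; the case $l=N+1$ says that $q\in\mathrm{EP}(F)$. Also $\hat y_n^{N+1}\to q$ and $T_i\hat y_n^{N+1}\to q$, so $q\in F(T_i)$. Since $i$ was arbitrary, $q\in\mathcal F$.

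*Step 5. Estimate (3.4) holds.*

By Step 4, Lemma 2.1 and (3.5),
$$\phi(q,p)\le\phi(q,x_1)-\phi(p,x_1)\le g(p).$$
Step 1 completes the proof. □

When only values are perturbed, an earlier evaluation can be repeated. Doing so removes the deviation (3.4), at the cost of $n$ approximate values at step $n$.

**Theorem 3.2.** *Let $E$, $C$, $A_l$, $F$ and $T_i$ be as in Theorem 3.1, with $\mathcal F\neq\emptyset$, and fix $\lambda,r>0$. Let $\{S_k\}$ be a list of the mappings $J_{\lambda A_1},\dots,J_{\lambda A_N}$, the resolvent $T_r$, and the mappings $T_i$ $(i\ge1)$, in which each occurs infinitely often. Let $x_1\in C$ and $0<\eta_n\to0$. At step $n$, obtain approximations $v_{k,n}\in E$ of $S_kx_k$ for $1\le k\le n$, and put*
$$D_n=\{z\in C:\phi(z,v_{k,n})\le\phi(z,x_k)+\eta_n(1+\|v_{k,n}\|)^2\ \text{ for }1\le k\le n\}.\tag{3.8}$$
*Let $x_{n+1}=\Pi_{D_n}x_1$ if $D_n\neq\emptyset$, and $x_{n+1}=x_1$ otherwise. If*
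$$\delta_n:=\max_{k\le n}d(v_{k,n},S_kx_k)=o(\eta_n),$$
*then $\{x_n\}$ converges strongly to $\Pi_{\mathcal F}x_1$.*

*Proof.* The sets $D_n$ and
$$D=\{z\in C:\phi(z,S_kx_k)\le\phi(z,x_k)\text{ for all }k\}$$
are closed and convex, and $\mathcal F\subset D$.

*Step 1. $x_n\to q:=\Pi_Dx_1$.*

For large $n$ and all $k\le n$, inequality (2.5) gives
$$|\phi(z,v_{k,n})-\phi(z,S_kx_k)|\le16(1+2\|z\|)(1+\|v_{k,n}\|)^2\delta_n.\tag{3.9}$$
Since $\delta_n=o(\eta_n)$, every $z\in D$ belongs to $D_n$ for all large $n$. In particular, $D_n$ is eventually nonempty.

Next let $z_j\in D_{n_j}$, with $n_j\to\infty$ and $z_j\rightharpoonup z$. For fixed $k$, the sequence $\{v_{k,n}\}_n$ is bounded by Lemma 2.8(1). So (3.8) and (3.9) give
$$\limsup_j\,[\phi(z_j,S_kx_k)-\phi(z_j,x_k)]\le0.$$
The bracket is a continuous affine function of $z_j$, and hence $z\in D$. Lemma 2.6, applied to the indicator functions of $D_n$ and $D$, proves the claim.

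*Step 2. $q=\Pi_{\mathcal F}x_1$.*

As $q\in D$, we have $\phi(q,S_kx_k)\le\phi(q,x_k)\to0$. Thus $S_kx_k\to q$ by Lemma 2.5(2). Each mapping occurs infinitely often, so Lemma 2.5(3) and the definition of weak relative nonexpansiveness give $q\in\mathcal F$. Since $\mathcal F\subset D$, the point $q$ minimizes $\phi(\cdot,x_1)$ on $\mathcal F$. □

Both theorems apply to systems of convex minimization problems.

**Corollary 3.3.** *Let $f_1,\dots,f_N:E\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Theorems 3.1 and 3.2 hold with $A_l^{-1}(0^*)$ replaced by $\operatorname{argmin}f_l$ and $J_{\lambda A_l}w$ replaced by*
$$\operatorname*{argmin}_{y\in E}\Big\{f_l(y)+\frac1{2\lambda}\phi(y,w)\Big\}.$$

*Proof.* The operator $A_l=\partial f_l$ is maximal monotone [25], and its zeros are the minimizers of $f_l$. The optimality condition of the displayed problem is $Jw\in Jy+\lambda\partial f_l(y)$. □

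We next record two explicit cases in Hilbert spaces.

**Corollary 3.4.** *In Theorem 3.1, let $E$ be a Hilbert space. Take $a_n=\rho/n$ with $\rho>0$, and take $I_n=\{i\}$ when $n$ is an odd multiple of $2^{i-1}$. Suppose that the unobserved errors in the arguments and values at step $n$ have norm at most $\varepsilon_n$, and that*
$$s=\sum_{n=1}^\infty\frac{\min\{1,\varepsilon_n\}}n<\infty.$$
*Then $x_n\to q\in\mathcal F$, and $\|q-p\|^2\le32(N+2)(1+2\|p\|)\rho s$, where $p=P_{\mathcal F}x_1$.*

*Proof.* The harmonic series diverges along every arithmetic progression, so (3.1) holds. Take $\delta_n=\min\{1,\varepsilon_n\}$. □

**Corollary 3.5.** *In Theorem 3.2, let $E$ be a separable Hilbert space. Suppose that each evaluation returns the exact value plus a noise term. Assume that the noise terms form a martingale difference sequence whose second moments are bounded by an unknown constant $\sigma^2$. Let $v_{k,n}$ be the mean of $n^3$ new evaluations of $S_kx_k$, and let $\eta_n=n^{-1/4}$. Then $x_n\to P_{\mathcal F}x_1$ almost surely.*

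*Proof.* By orthogonality, $\mathbb E\|v_{k,n}-S_kx_k\|^2\le\sigma^2n^{-3}$. Hence
$$\mathbb E\sum_n(\delta_n/\eta_n)^2\le\sigma^2\sum_n n^{-3/2}<\infty,$$
so $\delta_n=o(\eta_n)$ almost surely. □

*Remark 3.6.* Take $a_n=\infty$, $I_n=\mathbb N$ and $\delta_n=\gamma_n=0$ in Theorem 3.1. Then $g_n$ is the indicator function of the set $C_{n+1}$ in (1.3), and we recover [5, Theorem 3.1].

*Remark 3.7.* The single scheme of Corollary 3.4 tolerates all errors in $\bigcup_{t<\infty}\ell^t$ and all errors of order $(\log n)^{-2}$, without knowing their size. It also tolerates arbitrary answers on any unknown set of steps whose reciprocals have finite sum. For a given bound $\{\varepsilon_n\}$, the limit can be brought as close to $P_{\mathcal F}x_1$ as desired by decreasing $\rho$.

## 4. Sharpness of the Error Conditions

We now ask what an arbitrary method can achieve. An *error class* is a set $\mathcal E$ of sequences in $[0,\infty)$ that contains all the finitely supported ones.

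A *method* knows $E$, $C$, $N$, $x_1$ and $\mathcal E$, and works in rounds. In each round it makes finitely many queries. A query asks for the value of a resolvent $J_{\lambda A_l}$ or $T_r$, or of a mapping $T_i$, at a point of its domain. Before round $n$ the method announces a point $z_n$. The queries and $z_n$ may depend on all earlier answers and on a random seed; we assume that $z_n$ is measurable.

The answers have *errors in $\mathcal E$* if there is $\varepsilon\in\mathcal E$ with the following property. Whenever $v$ is the answer in round $n$ to a query for $Sw$, some $\hat w$ in the domain of $S$ satisfies
$$\|\hat w-w\|\le\varepsilon_n,\qquad\|v-S\hat w\|\le\varepsilon_n.$$
Answers for the resolvent $T_r$ are assumed to lie in $C$, so that they can be passed to the $T_i$. We speak of *value errors* if always $\hat w=w$, and of *argument errors* if always $v=S\hat w$.

A method *finds a solution* if, for every system with $\mathcal F\ne\emptyset$ and all admissible answers, $\{z_n\}$ almost surely converges strongly to a point of $\mathcal F$. It *finds the nearest solution* if this point is $\Pi_{\mathcal F}x_1$.

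By a *Banach sequence lattice* we mean a Banach space $X$ of real sequences that contains the finitely supported ones and has the following property: if $t\in X$ and $|s_n|\le|t_n|$ for all $n$, then $s\in X$ and $\|s\|_X\le\|t\|_X$. The set of null sequences is denoted by $c_0$.

**Theorem 4.1.** *Let $E\neq\{0\}$ be uniformly smooth and satisfy* (E), *and let $\mathcal E$ be an error class. Consider the following statements, in which a method is required for every $C$, $N$ and $x_1\in C$.*

(a) *Some method finds the nearest solution under value errors in $\mathcal E$.*

(b) *Some method finds a solution under value errors in $\mathcal E$.*

(c) *There are integers $1=m_1<m_2<\cdots$ such that every $\varepsilon\in\mathcal E$ satisfies*
$$\min\{\varepsilon_n:m_k\le n<m_{k+1}\}\le1/k\quad\text{for all large }k.$$

*Then* (a)⇒(b)⇒(c), *and the three are equivalent if $\mathcal E\subset c_0$. If $\mathcal E$ is the positive cone of a Banach sequence lattice $X$, they are equivalent to one another and to each of the following.*

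(d) *Some method finds a solution under errors in $\mathcal E$ in both arguments and values.*

(e) *Some null sequence does not belong to $X$.*

Condition (c) is analogous to Talagrand's description of meager filters by partitions into intervals [26]. The methods constructed below are deterministic and make at most $N+2$ queries per round.

*Proof.* The implications (a)⇒(b) and (d)⇒(b) are trivial. Also (c)⇒(e), because the null sequence equal to $2/k$ on $[m_k,m_{k+1})$ violates the inequality in (c).

We need a modulus of continuity for $J$. Let $\omega_0(t)\le2$ be the supremum of $\|Jx-Jy\|$ over $x,y$ in the unit ball with $\|x-y\|\le t$. Uniform smoothness gives $\omega_0(t)\to0$ as $t\to0$. The function
$$\omega(t)=\inf_{s>0}\{\omega_0(s)+2t/s\}$$
is concave and nondecreasing, and it majorizes $\omega_0$. It is positive for $t>0$ and tends to $\omega(0)=0$ as $t\to0$. By homogeneity of $J$,
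$$d(x,y)\le\omega(\|x-y\|)\qquad(x,y\in E).\tag{4.1}$$

*Step 1.* (b)⇒(c).

Take $C=\mathbb Ru$ with $\|u\|=1$, and identify $C$ with $\mathbb R$, so that $\phi(s,t)=(s-t)^2$. Let $A_l=0$ and $F=0$, with exact answers, and let all $T_i$ equal one mapping $T$. For $k\ge1$ and $\sigma\in\{-1,0,1\}$ put
$$G_{k,\sigma}(t)=t-\frac{|\sigma|}{2k}\tanh(t-\sigma).$$
These mappings are nonexpansive and move each point by at most $1/(2k)$. The mapping $G_{k,0}$ is the identity, and $G_{k,\pm1}$ has the single fixed point $\pm1$.

Fix a method as in (b), and suppose that $m_1,\dots,m_k$ have been chosen. Take any pattern $(\sigma_1,\dots,\sigma_k)$ with $\sigma_k\neq0$. Answer by $G_{j,\sigma_j}$ in the rounds of $[m_j,m_{j+1})$ for $j<k$, and by $G_{k,\sigma_k}$ in all rounds from $m_k$ on. For $T=G_{k,\sigma_k}$ the errors are at most $1$ and vanish from round $m_k$ on. So $z_n\to\sigma_ku$ almost surely. There are only finitely many patterns, so we can choose $m_{k+1}>m_k$ such that, for each of them,
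$$\mathbb P\big(\|z_{m_{k+1}}-\sigma_ku\|>1/2\big)\le2^{-k}.\tag{4.2}$$
This probability depends only on the answers given before round $m_{k+1}$.

Suppose that some $\varepsilon\in\mathcal E$ exceeds $1/k$ throughout $[m_k,m_{k+1})$ for all $k$ in an infinite set $K$. Let $\sigma_k$ alternate between $1$ and $-1$ along $K$, and let $\sigma_k=0$ elsewhere. Answer by $G_{k,\sigma_k}$ on $[m_k,m_{k+1})$ for every $k$. When $T$ is the identity, these answers have value errors bounded by $\varepsilon$. Yet $\{z_n\}$ diverges almost surely, by (4.2) and the Borel–Cantelli lemma. This contradiction proves (c).

*Step 2.* (c)⇒(a) *when $\mathcal E\subset c_0$.*

Call the intervals $[m_j,m_{j+1})$ blocks. We run the scheme of Theorem 3.2 and always announce its latest iterate. Step $n$ uses the next $n$ unused blocks, one for each $k\le n$; their indices are at least $n$. In every round of the block assigned to $k$, query $S_kx_k$, and let $v_{k,n}$ be the last answer.

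Let $s_n$ be the largest diameter of these $n$ sets of answers. The method can observe $s_n$, and $s_n\to0$ because $\varepsilon\in c_0$. For large $n$, condition (c) shows that each of the $n$ blocks contains an answer with error at most $1/n$. Hence
$$\|v_{k,n}-S_kx_k\|\le s_n+1/n\qquad(k\le n).$$
Take $\eta_n=\omega(s_n+1/n)^{1/2}$. By (4.1), $\delta_n\le\eta_n^2$ for large $n$, so Theorem 3.2 applies.

*Step 3. Under* (e), *for any numbers $t_k>0$ there are consecutive finite intervals $B_k$ partitioning $\mathbb N$, and numbers $\beta_n\ge0$, such that*
$$\sum_{n\in B_k}\beta_n=1,\qquad\sum_{n\in B_k}\beta_n\varepsilon_n\le t_k\|\varepsilon\|_X\quad(\varepsilon\in\mathcal E).\tag{4.3}$$

Suppose that the norms $\|\mathbf 1_{[1,n]}\|_X$ were bounded. The truncations of any null sequence would then be Cauchy in $X$. Convergence in $X$ implies coordinatewise convergence, so $X$ would contain $c_0$, contrary to (e). These norms therefore increase to infinity, and we can choose the intervals so that $\|\mathbf 1_{B_k}\|_X\ge1/t_k$.

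By the Hahn–Banach theorem there is $\psi_k\in X^*$ with $\psi_k(\mathbf 1_{B_k})=1$ and $\|\psi_k\|\le t_k$. Put $c_n=\psi_k(\mathbf 1_{\{n\}})$ for $n\in B_k$. Then $\sum_{B_k}|c_n|\ge1$ and
$$\sum_{n\in B_k}|c_n|\varepsilon_n=\psi_k\Big(\sum_{n\in B_k}\operatorname{sgn}(c_n)\,\varepsilon_n\mathbf 1_{\{n\}}\Big)\le t_k\|\varepsilon\|_X .$$
So $\beta_n=|c_n|/\sum_{j\in B_k}|c_j|$ satisfies (4.3).

*Step 4.* (e)⇒(a) *and* (e)⇒(d).

Apply Step 3 with $t_k\le k^{-2}$ and $\omega(t_k)\le2^{-k}$.

For (a), proceed as in Step 2 with the blocks $B_j$, but let $v_{k,n}$ be the $\beta$-weighted mean of the answers in its block. By (4.3), its error is at most $\|\varepsilon\|_X/n^2$, which is at most $1/n$ for large $n$. Theorem 3.2 applies with $\eta_n=\omega(1/n)^{1/2}$.

For (d), run the scheme of Theorem 3.1 with one step per round, $e_n=0$, $\gamma_n=0$, $\lambda_n^l=r_n=1$ and $a_n=\beta_n$. Take $I_n=\{i_k\}$ for $n\in B_k$, where $\{i_k\}$ takes every positive integer value infinitely often. Then (3.1) holds, and (4.1) allows $\delta_n=\omega(\varepsilon_n)$. By concavity of $\omega$ and (4.3),
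$$\sum_na_n\delta_n\le\sum_k\omega(t_k\|\varepsilon\|_X)\le\max\{1,\|\varepsilon\|_X\}\sum_k\omega(t_k)<\infty .$$
Theorem 3.1 gives (d). □

Our last theorem shows that "a solution" in (d) cannot be replaced by "the nearest solution", however fast the errors decay.

**Theorem 4.2.** *Let $E=C=H$ be an infinite-dimensional Hilbert space, and let $x_1=0$. Suppose that $\mathcal E$ contains a strictly positive sequence $\bar\varepsilon$, together with every nonnegative sequence that differs from it in finitely many terms. Then no method finds the nearest solution under argument errors in $\mathcal E$.*

The positive cone of every Banach sequence lattice satisfies this hypothesis, with $\bar\varepsilon_n=2^{-n}/\|\mathbf 1_{\{n\}}\|_X$.

*Proof.* Suppose that such a method exists. As before, let $A_l=0$ and $F=0$, with exact answers, and let $T_i=T$ for all $i$. Choose an orthonormal sequence $u,f_0,f_1,\dots$, and put
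$$q=2f_0,\qquad K_0=\{q\},\qquad K_k=[q,f_k]\ \ (k\ge1),\qquad U_k=\tfrac12(I+P_{K_k}).$$
Each $U_k$ is nonexpansive, $F(U_k)=K_k$, and $U_k(2y-P_{K_k}y)=y$ for all $y\in H$.

Choose integers $1\le j_1<j_2<\cdots$ with $2^{-j_n}\le\bar\varepsilon_n$. Let $Z_n$ be the set of $x$ for which $\langle x,u\rangle$ is an odd multiple of $2^{-j_n}$. The sets $Z_n$ are pairwise disjoint, and $Z_n$ is at distance at least $2^{-j_n}$ from every $K_k$. Let $\pi_n:H\to Z_n$ round the $u$-coordinate, so that $\|\pi_nw-w\|\le\bar\varepsilon_n$.

*Step 1. Construction of the answers.*

We choose $1=m_1<m_2<\cdots$, and answer a query $w$ in round $n\in[m_k,m_{k+1})$ by $U_k\pi_nw$. Suppose that $m_1,\dots,m_k$ are known, and consider answering by $U_k\pi_nw$ in all rounds $n\ge m_k$.

For $T=U_k$, these answers have argument errors in $\mathcal E$. Indeed, the error is at most $\bar\varepsilon_n$ for $n\ge m_k$. An earlier answer $y=U_j\pi_nw$ equals $U_k\hat w$, where
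$$\hat w=2y-P_{K_k}y=\pi_nw+P_{K_j}\pi_nw-P_{K_k}y,\qquad\|\hat w-w\|\le\bar\varepsilon_n+4 .$$
Hence $z_n\to P_{K_k}0$ almost surely. Since $\|P_{K_k}0\|\le1$, we can choose $m_{k+1}>m_k$ with
$$\mathbb P\big(\|z_{m_{k+1}}\|>3/2\big)\le2^{-k}.\tag{4.4}$$

*Step 2. The resulting answers come from a single weak relatively nonexpansive mapping.*

Define $T=U_k$ on $Z_n$ for $m_k\le n<m_{k+1}$, and $T=U_0$ outside $\bigcup_n Z_n$. Every answer in round $n$ equals $T\pi_nw$, so the argument errors are bounded by $\bar\varepsilon$. As $q$ lies in every $K_k$, we have $Tq=q$ and $\|Tx-q\|\le\|x-q\|$ for all $x$.

Let $w_j\to w$ and $w_j-Tw_j\to0$. Let $k_j$ be the index used to define $Tw_j$, so that $\operatorname{dist}(w_j,K_{k_j})\to0$. No fixed $k\ge1$ occurs infinitely often among the $k_j$, because the finite union $\bigcup_{m_k\le n<m_{k+1}}Z_n$ is at positive distance from $K_k$. If $k_j=0$ infinitely often, then $w=q$. Otherwise $k_j\to\infty$, and $(1-t_j)q+t_jf_{k_j}\to w$ for some $t_j\in[0,1]$. Taking inner products with $f_{k_j}$ gives $t_j\to0$, so again $w=q$.

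Thus $T$ is weak relatively nonexpansive and $F(T)=\{q\}$, and the method must converge to $q$. But $\|q\|=2$, whereas (4.4) and the Borel–Cantelli lemma show that almost surely $\|z_{m_k}\|\le3/2$ for all large $k$. This is a contradiction. □

*Remark 4.3.* The mappings $G_{k,\sigma}$ are bijections of the line. Hence the answers in Step 1 of the proof of Theorem 4.1 can also be explained by argument errors with the same bounds. Since the class of all nonnegative null sequences fails (c), the bare hypothesis $e_n\to0$ of [5] is insufficient for every method once $e_n$ is unobserved. Theorem 4.1 shows that, among Banach sequence lattices, containing $c_0$ is the only obstruction. The scheme of Theorem 3.1, with suitable weights, handles every other such lattice.
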